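# A short proof of the convergence and strong duality of the Lagrangian–DNN relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract** Kim, Kojima and Toh showed that the Lagrangian–doubly nonnegative (DNN) relaxation of a quadratic optimization problem converges in value to the DNN relaxation, and that it and its dual attain a common optimal value when the Lagrangian parameter is large. They assume feasibility, constraint matrices in the dual of the DNN cone, and a boundedness condition. Under the same assumptions, we derive all of these assertions from one inequality of Finsler–Debreu type, which is proved in a few lines. No duality or separation theorem, interior point or subsequence is needed. The proof covers every closed cone between the cone of nonnegative rank-one matrices and the DNN cone, and it shows that convexity can be dropped from the duality assertion.

**Keywords** Quadratic optimization · Lagrangian–conic relaxation · Doubly nonnegative cone · Strong duality · Finsler–Debreu lemma

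**Mathematics Subject Classification** 90C20 · 90C25 · 90C26

## 1 Introduction

The motivating problem of this paper is the quadratic optimization problem (QOP)

$$
\text{minimize } \left\{ u^TQu+2c^Tu \;\middle|\; u\in\mathbb R^m_+,\ Au+b=0,\ u_iu_j=0\ ((i,j)\in\mathcal E) \right\}. \tag{1}
$$

Its data are a symmetric matrix $Q$, an $\ell\times m$ matrix $A$, vectors $b$ and $c$, and a set $\mathcal E$ of index pairs $i<j$. We suppose that (1) is feasible and that the polyhedron $P=\{u\in\mathbb R^m_+ : Au+b=0\}$ is bounded.

Burer [7] showed that problems of this kind have exact completely positive reformulations. Arima et al. [1] merged the homogeneous constraints into one and moved it to the objective function with a parameter $\lambda$. Kim, Kojima and Toh [12] carried this construction over to the tractable doubly nonnegative (DNN) cone. Their main result, Lemma 3 of [12] together with the preparatory Lemma 2, says that the resulting bound increases to the DNN bound as $\lambda\to\infty$. It also says that, for large $\lambda$, the relaxation and its one-variable dual attain the same optimal value. (The only statement labelled a theorem in [12] is an iteration bound taken from [4], which is not our subject.)

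The proof in [12] works on the primal side. It extracts subsequences three times: to bound the feasible region, to bound the penalized level sets, and to take a limit of the penalized minimizers. It then reaches the dual through an interior point of the completely positive cone and the conic duality theorem.

Later work widened the setting. Arima et al. [3] treated general cones under a bounded level set assumption; we quote their results from the summary in [14, Lemma 2.1]. Bomze et al. studied duality [5] and penalization [6] for aggregated constraints. Kim and Kojima [11, Theorem 2.1, Corollary 1.2] gave a geometric treatment of closed convex cones. It uses a relative interior point, the standard duality theorem and an argument with unbounded sequences. Nonconvex cones are handled in [2,13] by passing to the convex hull.

Our goal is a simpler proof of the main result of [12] under its original assumptions, Conditions (a), (b) and (c) below. We start from the dual side. In the notation of Sect. 3, we show that if $y$ is smaller than the optimal value of the conic relaxation and $\lambda$ is large, then

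$$
(Q_0+\lambda H_1)\bullet X\ \ge\ y\,H_0\bullet X+\|X\|/\lambda\qquad\text{for all } X\in\mathbb K .
$$

Each assertion can be read off this inequality:

- Where $H_0\bullet X=1$, the term $y$ gives convergence.
- On the same set, the term $\|X\|/\lambda$ gives a primal optimal solution.
- Where $H_0\bullet X=0$, the left side is nonnegative. This makes the primal optimal value dual feasible.

The inequality is a conic form of a classical lemma of Finsler [9] and Debreu [8]; see also Hestenes [10] for quadratic forms on cones. That lemma says that if a symmetric matrix $B$ is positive definite on the kernel of a positive semidefinite matrix $H$, then $B+\lambda H$ is positive definite for large $\lambda$. We prove the form we need by the covering argument familiar from Dini's theorem. Neither of these ideas is new. Our contribution is to observe that this one step replaces the three subsequence arguments, the interior point and the duality theorem, for convex and nonconvex cones alike.

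Section 2 fixes the notation and the model. Section 3 contains the proof. Section 4 explains how it also applies in the setting of [3].

## 2 Preliminaries

### 2.1 Notation and symbols

The space $\mathbb S^n$ of real symmetric matrices of order $n$ carries the inner product $Y\bullet Z=\operatorname{trace}(YZ)$, and $\|\cdot\|$ is the Frobenius norm. We write $\mathbb S^n_+$ for the positive semidefinite matrices and $\mathbb N$ for the entrywise nonnegative matrices in $\mathbb S^n$. The DNN cone is $\mathbb S^n_+\cap\mathbb N$, and it contains $\Gamma=\{xx^T : x\in\mathbb R^n_+\}$.

A *cone* is a set closed under multiplication by nonnegative scalars; it need not be convex. The dual of a cone $\mathbb K$ is $\mathbb K^*=\{Y\in\mathbb S^n : Y\bullet X\ge0 \text{ for all } X\in\mathbb K\}$. If $\mathbb K\subset\mathbb S^n_+\cap\mathbb N$, then $\mathbb S^n_+ +\mathbb N\subset\mathbb K^*$. We put $\sup\emptyset=-\infty$.

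### 2.2 A quadratic optimization model

Given $H_0,Q_0,\dots,Q_q\in\mathbb S^n$, the model studied in [12] is

$$
\zeta:=\inf\left\{Q_0\bullet xx^T \;\middle|\; x\in\mathbb R^n_+,\ H_0\bullet xx^T=1,\ Q_p\bullet xx^T=0\ (p=1,\dots,q)\right\}. \tag{2}
$$

The assumptions made there, which are in force throughout Sect. 3, are as follows.

**Condition (a)** Problem (2) has a feasible solution.

**Condition (b)** $H_0,Q_1,\dots,Q_q$ are nonzero elements of $\mathbb S^n_+ +\mathbb N$.

**Condition (c)** The only $D\in\mathbb S^n_+\cap\mathbb N$ orthogonal to all of $H_0,Q_1,\dots,Q_q$ is $D=O$.

To write (1) in the form (2), take $n=1+m$, $M=(b\ \ A)$ and

$$
Q_0=\begin{pmatrix}0&c^T\\ c&Q\end{pmatrix},\qquad H_0=\begin{pmatrix}1&0^T\\ 0&O\end{pmatrix},\qquad Q_1=M^TM .
$$

Let $Q_2,\dots,Q_q\in\mathbb N$ be the matrices of the quadratic forms $u_iu_j$ $((i,j)\in\mathcal E)$ in the variable $x=(x_1,u)$. The feasible solutions of (2) are then the vectors $(1,u)$ with $u$ feasible for (1), and the objective values agree. By the relaxations of (1) we mean those of this instance of (2).

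The next lemma is [12, Lemma 1]. It is needed only to apply Sect. 3 to (1).

**Lemma 1** *If (1) is feasible and $P$ is bounded, then the matrices above satisfy Conditions (a), (b) and (c).*

*Proof* Conditions (a) and (b) hold by construction; note that $A\ne O$ because $P$ is nonempty and bounded. Let $D$ be a DNN matrix orthogonal to $H_0$ and $Q_1$. Since $D\in\mathbb S^n_+$ and $D_{11}=0$, the first row of $D$ is zero. Since $\|MD^{1/2}\|^2=Q_1\bullet D=0$, we have $MD=O$. Each column of $D$ therefore has the form $(0,d)$ with $d\ge0$ and $Ad=0$. As $P$ is nonempty and bounded, $d=0$. □

## 3 Main results

Throughout this section, $\mathbb K$ is a closed cone, convex or not, with $\Gamma\subset\mathbb K\subset\mathbb S^n_+\cap\mathbb N$. Section 3.1 proves the basic inequality and applies it to $H_0$. Section 3.2 applies it to $Q_0-yH_0$.

### 3.1 Conic relaxations

Put $H_1=\sum_{p=1}^qQ_p$. The conic relaxation of (2) and its aggregated form are

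$$
\zeta(\mathbb K):=\inf\{Q_0\bullet X \mid X\in\mathbb K,\ H_0\bullet X=1,\ Q_p\bullet X=0\ (p=1,\dots,q)\}, \tag{3}
$$

$$
\eta(\mathbb K):=\inf\{Q_0\bullet X \mid X\in\mathbb K,\ H_0\bullet X=1,\ H_1\bullet X=0\}. \tag{4}
$$

By Condition (b), the matrices $H_0,Q_1,\dots,Q_q$ and $H_1$ lie in $\mathbb K^*$. For $X\in\mathbb K$, the equality $H_1\bullet X=0$ thus holds exactly when $Q_p\bullet X=0$ for all $p\ge1$. Hence (3) and (4) have the same feasible region, which we call $F$.

If $X\in\mathbb K$ is nonzero and $H_1\bullet X=0$, then Condition (c) gives $H_0\bullet X>0$. In other words,

$$
\text{every nonzero } X\in\mathbb K \text{ with } H_1\bullet X=0 \text{ is a positive multiple of a point of } F. \tag{5}
$$

**Lemma 2** *Suppose that $B\in\mathbb S^n$ satisfies $B\bullet X>0$ for all $X\in F$. Then, for every sufficiently large $\lambda>0$,*

$$
(B+\lambda H_1)\bullet X\ \ge\ \|X\|/\lambda\qquad\text{for all } X\in\mathbb K .
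$$

*Proof* The set $S=\{X\in\mathbb K : \|X\|=1\}$ is compact. The sets

$$
U_\lambda=\{X\in S : (B+\lambda H_1)\bullet X>1/\lambda\}\qquad(\lambda>0)
$$

are open in $S$, and they grow with $\lambda$ because $H_1\in\mathbb K^*$. They cover $S$: for each $X\in S$, either $H_1\bullet X>0$, or $H_1\bullet X=0$ and then $B\bullet X>0$ by (5). By compactness, $U_\lambda=S$ for some $\lambda$, and hence for all larger $\lambda$. Scaling extends the inequality from $S$ to $\mathbb K$. □

The first consequence is [12, Lemma 2].

**Lemma 3** *The set $F$ is nonempty and bounded, and $-\infty<\eta(\mathbb K)=\zeta(\mathbb K)\le\zeta<\infty$.*

*Proof* If $x$ is feasible for (2), then $xx^T\in F$. With Condition (a), this gives $F\neq\emptyset$ and $\eta(\mathbb K)=\zeta(\mathbb K)\le\zeta<\infty$. Lemma 2 with $B=H_0$ gives a $\lambda$ such that $\|X\|\le\lambda$ on $F$. Hence $F$ is bounded and $\eta(\mathbb K)>-\infty$. □

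### 3.2 Lagrangian–conic relaxations

For $\lambda\in\mathbb R$, the Lagrangian–conic relaxation and its dual are

$$
\eta^p(\lambda,\mathbb K):=\inf\{(Q_0+\lambda H_1)\bullet X \mid X\in\mathbb K,\ H_0\bullet X=1\}, \tag{6}
$$

$$
\eta^d(\lambda,\mathbb K):=\sup\{y_0 \mid Q_0+\lambda H_1-y_0H_0\in\mathbb K^*\}. \tag{7}
$$

The choice $\mathbb K=\mathbb S^n_+\cap\mathbb N$ gives the Lagrangian–DNN relaxation. The following theorem contains all of [12, Lemma 3], where assertion (iii) is stated for convex $\mathbb K$ only.

**Theorem 1** *Assume Conditions (a), (b) and (c), and let $\mathbb K$ be a closed cone with $\Gamma\subset\mathbb K\subset\mathbb S^n_+\cap\mathbb N$.*

(i) *Both $\eta^p(\lambda,\mathbb K)$ and $\eta^d(\lambda,\mathbb K)$ are nondecreasing in $\lambda$, and $\eta^d(\lambda,\mathbb K)\le\eta^p(\lambda,\mathbb K)\le\eta(\mathbb K)$ for all $\lambda\in\mathbb R$.*

(ii) *$\eta^p(\lambda,\mathbb K)\to\eta(\mathbb K)=\zeta(\mathbb K)$ as $\lambda\to\infty$.*

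(iii) *For every sufficiently large $\lambda$, the optimal values of (6) and (7) are attained and equal.*

*Proof* If $X$ is feasible for (6) and $y_0$ for (7), then $(Q_0+\lambda H_1)\bullet X\ge y_0$. Each point of $F$ is feasible for (6), with the same objective value as in (4). This gives the inequalities in (i). Since $H_1\in\mathbb K^*$, increasing $\lambda$ cannot lower the objective function of (6) or destroy feasibility in (7). This gives the monotonicity.

Fix a real number $y<\eta(\mathbb K)$, which is possible by Lemma 3. The matrix $B=Q_0-yH_0$ satisfies $B\bullet X\ge\eta(\mathbb K)-y>0$ on $F$. By Lemma 2, every sufficiently large $\lambda>0$ satisfies

$$
(Q_0+\lambda H_1)\bullet X\ \ge\ y\,H_0\bullet X+\|X\|/\lambda\qquad\text{for all } X\in\mathbb K. \tag{8}
$$

For such $\lambda$, the objective function of (6) is at least $y+\|X\|/\lambda$ on the feasible region. Hence $y\le\eta^p(\lambda,\mathbb K)\le\eta(\mathbb K)$. As $y<\eta(\mathbb K)$ was arbitrary, (ii) follows.

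For (iii), keep $y$ fixed and let $\lambda>0$ satisfy (8). The feasible region of (6) is nonempty and closed, and the lower bound $y+\|X\|/\lambda$ makes its level sets bounded. So (6) has an optimal solution. Moreover,

$$
(Q_0+\lambda H_1)\bullet X\ \ge\ \eta^p(\lambda,\mathbb K)\,H_0\bullet X\qquad\text{for all } X\in\mathbb K. \tag{9}
$$

If $H_0\bullet X>0$, this holds because $X/(H_0\bullet X)$ is feasible for (6). If $H_0\bullet X=0$, it holds by (8). Inequality (9) says that $y_0=\eta^p(\lambda,\mathbb K)$ is feasible for (7), and by (i) it is optimal. □

The remaining statements of [12, Sect. 3.2] concern (4) and its dual

$$
\eta^d(\mathbb K):=\sup\{y_0 \mid Q_0-y_0H_0-y_1H_1\in\mathbb K^*,\ (y_0,y_1)\in\mathbb R^2\}. \tag{10}
$$

They form Lemma 4 there and are contained in the next corollary.

**Corollary 1** *Under the assumptions of Theorem 1, the following hold.*

(i) *$\eta^d(\mathbb K)=\eta(\mathbb K)$. Problem (10) has an optimal solution if and only if $\eta^p(\lambda,\mathbb K)=\eta(\mathbb K)$ for some $\lambda$.*

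(ii) *If $q\ge1$, then $F$ contains no interior point of $\mathbb K$.*

*Proof* (i) A pair $(y_0,y_1)$ is feasible for (10) exactly when $y_0$ is feasible for (7) with $\lambda=-y_1$. Hence $\eta^d(\mathbb K)=\sup_\lambda\eta^d(\lambda,\mathbb K)=\eta(\mathbb K)$ by Theorem 1. If $(y_0,y_1)$ is optimal, then $\eta(\mathbb K)=y_0\le\eta^p(-y_1,\mathbb K)\le\eta(\mathbb K)$. Conversely, if $\eta^p(\lambda,\mathbb K)=\eta(\mathbb K)$ for some $\lambda$, then the same holds for all larger $\lambda$. By Theorem 1(iii), the pair $(\eta(\mathbb K),-\lambda)$ is then optimal for large $\lambda$.

(ii) If $X\in F$ were an interior point, then $X-\epsilon Q_1\in\mathbb K$ for some $\epsilon>0$. This would give $0\le Q_1\bullet(X-\epsilon Q_1)=-\epsilon\|Q_1\|^2<0$. □

## 4 Concluding remarks

We have obtained Lemmas 2, 3 and 4 of [12] from one covering argument, applied to the two matrices $H_0$ and $Q_0-yH_0$. The only facts from analysis used in Sect. 3 are that closed bounded subsets of $\mathbb S^n$ are compact and that a continuous function attains its minimum on a nonempty compact set.

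The same proof works under the level set assumption of [3]. Let $\mathbb K$ be a closed convex cone in a finite-dimensional inner product space, let $H_0,H_1\in\mathbb K^*$, and let $F$ be the feasible region of (4). Suppose that some level set $\{X\in F : Q_0\bullet X\le t\}$ is nonempty and bounded, so that $\eta(\mathbb K)$ is finite. Every nonzero $D\in\mathbb K$ with $H_0\bullet D=H_1\bullet D=0$ satisfies $Q_0\bullet D>0$, since otherwise the level set would contain a ray in the direction $D$. For $y<\eta(\mathbb K)$ and $B=Q_0-yH_0$, we therefore have $B\bullet X>0$ at every nonzero $X\in\mathbb K$ with $H_1\bullet X=0$. This is the only property of $B$ used in the proof of Lemma 2. Hence (8) holds, and assertions (i)–(iii) of Theorem 1 follow as before.

For convex $\mathbb K$, one also recovers the result of [3] that $\eta^d(\lambda,\mathbb K)=\eta^p(\lambda,\mathbb K)$ for *every* $\lambda$. If $\eta^p(\lambda,\mathbb K)=-\infty$, this is weak duality. If it is finite, then $(Q_0+\lambda H_1)\bullet D\ge0$ for all $D\in\mathbb K$ with $H_0\bullet D=0$, because adding a positive multiple of $D$ preserves feasibility in (6). Thus (9) holds again, and $\eta^p(\lambda,\mathbb K)$ is an optimal solution of (7).

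Like the proof in [12], our argument is qualitative. It does not estimate how large $\lambda$ must be to reach a prescribed accuracy.
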